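# One Spare Feature Costs as Much as All of Them: The Exact Regret of Budgeted Adaptive Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online feature selection algorithm B-ARDA of Zhai et al. runs adaptive dual averaging on $d$ features and predicts with only $B$ of them. Its regret bound nevertheless charges for all $d$ features, and contains an uncontrolled truncation error. We ask what the budget actually buys, and answer the question for stochastic linear regression with a $k$-sparse target and any nonsingular design. If $B>k$, it buys nothing to leading order: the expected regret has the same $\sqrt T$ constant as without truncation. Moreover, the spare slots go to a uniformly random set of irrelevant features, whatever their frequencies and correlations. Both facts follow from an explicit non-Gaussian limit law for the iterates. If $B=k$, the limit is a truncated Gaussian, and the regret has a different explicit constant, which can be smaller by a factor of about $d/k$. If $B<k$, the regret is always linear.

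**Keywords:** online feature selection, adaptive dual averaging, straight-through estimator, limit laws

## 1 Introduction

Online feature selection is the task of predicting from a data stream with a linear model that uses at most $B$ of the $d$ available features. One reason for the budget is cheap prediction. Another is statistical: a learner that fits $B$ weights should suffer the noise of $B$ parameters rather than $d$. Since the number $k$ of relevant features is unknown, it is natural to choose $B$ with some room to spare.

Zhai et al. [22] proposed a simple algorithm for this task, Budgeted Adaptive Regularized Dual Averaging (B-ARDA). It computes the dual averaging iterate $z$ of AdaGrad [5] and keeps the $B$ coordinates with the largest scores $H_{ii}z_i^2$, where the diagonal matrix $H$ reflects feature frequencies. It performed best in their experiments. Their regret bound is that of AdaGrad, which involves $\sum_{i=1}^d\|g_{1:T,i}\|_2$, plus the term

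$$\xi\Big(2T\sum_{i=1}^d\|g_{1:T,i}\|_2\Big)^{1/2},\tag{1}$$

where $g_{1:T,i}$ collects the gradients of feature $i$ and $\xi$ is the largest truncation error of the run.

The budget enters this bound only through $\xi$, which is not estimated. The bound thus leaves a basic question open: *does B-ARDA pay for the features it discards?* A related question is which features occupy its spare slots.

We answer both questions for the squared loss on a stochastic stream. The only condition on correlations is that the features are linearly independent. There are three regimes.

1. For $B>k$, B-ARDA pays in full for all $d$ features. Its rescaled iterate converges to a Gibbs law that does not depend on the correlations. The regret constant and the limiting error covariance are those of untruncated AdaGrad, and the falsely selected features are uniformly distributed.
2. For $B=k$, the regret is of order $\sqrt T$ at every condition number. We obtain the limit law and, when the weakest relevant feature is unique, the exact constant. An irrelevant feature can now be exponentially cheap.
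3. For $B<k$, the regret against the best $B$-sparse predictor is linear on every such stream.

Section 2 reviews earlier work and Section 3 fixes the setting. The results are stated in Section 4 and illustrated in Section 5. Section 6 discusses their scope, and the appendices contain the proofs.

## 2 Related work

Sparse first-order methods differ in what they do with a discarded coordinate. Table 1 lists the closest guarantees.

**Table 1.** Guarantees for sparse first-order methods ($\kappa$ is a restricted condition number)

| Sparsity strategy | References | Type of guarantee |
|---|---|---|
| Convex penalty | [3, 6, 12, 19] | Regret, support identification, diffusion limits |
| Truncate and forget | [1, 8, 14, 21] | Upper bounds for $B\gtrsim\kappa^2k$ or $B\gtrsim\kappa k$ |
| Truncate and remember | [13, 22] | Upper bounds containing the truncation error |
| Truncate and remember | [16] | Support recovery under restricted isometry |
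| Truncate and remember | This paper | Limit laws and exact regret for every nonsingular design |

*Convex penalties.* Lee and Wright [12] prove manifold identification for regularized dual averaging. Steinhardt et al. [19] obtain support recovery under an irrepresentability condition. The closest distributional result is that of Chao and Cheng [3], who derive diffusion limits for dual averaging with a constant step size. Their penalty is convex, so the predictor is a Lipschitz function of the accumulated gradient. Under a hard budget this function is discontinuous. We borrow from Flammarion and Bach [6] the idea of measuring dual iterates in the inverse covariance norm.

*Truncate and forget.* Iterative hard thresholding erases the discarded coordinates. It needs a budget of order $\kappa^2k$ [8], which modified rules reduce to $\kappa k$ [1, 14]. Yang and Sun [21] give an online version that stores a $d\times d$ matrix and attains the optimal statistical rate once $B>\kappa^2k$. These results also cover singular designs, which ours do not. In this family, spare slots are what makes the guarantees possible.

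*Truncate and remember.* B-ARDA evaluates gradients at the truncated model and accumulates them in a dense vector. In deep learning this is called the straight-through estimator, and its link to dual averaging is discussed in [4]. The bounds of Lin et al. [13] contain the pruning error, much as (1) does. Mohamed et al. [16] prove support recovery under restricted isometry for a variant that refits the selected weights. They observe good performance on strongly correlated designs, which their theory does not cover. Rounded activations and quantized weights are studied in [23]. We know of no earlier limit law or exact regret constant for straight-through top-$B$ truncation.

Without truncation, Gaussian limits for stochastic approximation are classical [18]. It is also known that the stationary covariance of SGD is isotropic when the noise covariance is proportional to the Hessian [7, 15]. Theorem 1 shows that a nonlinear form of this cancellation survives truncation.

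## 3 Notation and Problem Setting

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_A^2=\langle v,Av\rangle$. The unit vectors are $e_i$. The restriction of $v$ to $F\subseteq[d]$ is $v_F$, padded with zeros when needed. Convergence in law is denoted by $\Rightarrow$.

The examples $(x_t,y_t)$ are i.i.d., with

$$y_t=\langle w^*,x_t\rangle+\varepsilon_t .$$

The noise $\varepsilon_t$ is independent of $x_t$, with mean zero and variance $\sigma^2>0$. Both $x_t$ and $\varepsilon_t$ have finite moments of all orders, and $\Sigma=\mathbb E\,x_tx_t^\top$ is positive definite. Let $S$ be the support of $w^*$, let $k=|S|\ge1$, and let $N=[d]\setminus S$. We set

$$h_i=\sigma\sqrt{\Sigma_{ii}},\qquad D=\operatorname{diag}(h_1,\dots,h_d).$$

For a $0/1$ feature, $\Sigma_{ii}$ is its frequency.

The loss is $f_t(w)=\frac12(\langle w,x_t\rangle-y_t)^2$, with no additional regularizer. For a budget $1\le B\le d$, the regret is, as in [22],

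$$\mathcal R^T=\sum_{t=1}^Tf_t(w_t)-\min_{\|w\|_0\le B}\sum_{t=1}^Tf_t(w).$$

Put $\Delta_t=w_t-w^*$. If $B\ge k$, then $w^*$ is feasible, and even unconstrained least squares improves on its cumulative loss by at most $\sigma^2d/2$ in expectation. Hence

$$\mathbb E\,\mathcal R^T=\frac12\sum_{t=1}^T\mathbb E\|\Delta_t\|_\Sigma^2+O(1)\qquad(B\ge k).\tag{2}$$

All limits are taken with the data distribution and the parameters of the algorithm fixed.

## 4 B-ARDA and its exact regret

Algorithm 1 recalls B-ARDA in this setting. The parameters $\eta,\delta>0$ are arbitrary, and ties are broken by any fixed rule.

**Algorithm 1:** B-ARDA [22]

> Start from $u_0=z_1=w_1=0$ and $H_0=\delta I$. For $t=1,2,\dots$:
>
> 1. Predict with $w_t$ and compute $g_t=\nabla f_t(w_t)$.
> 2. Set $u_t=u_{t-1}-\eta g_t$ and $H_t=\delta I+\operatorname{diag}(\|g_{1:t,i}\|)_{i\in[d]}$.
> 3. Set $z_{t+1}=H_t^{-1}u_t$.
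> 4. Let $F_{t+1}$ index the $B$ largest scores $H_{t,ii}z_{t+1,i}^2$, and set $w_{t+1}=(z_{t+1})_{F_{t+1}}$.

Steps 3 and 4 make $w_{t+1}$ a maximizer in

$$\Phi_H(u)=\max_{\|w\|_0\le B}\Big\{\langle u,w\rangle-\tfrac12\|w\|_H^2\Big\}\tag{3}$$

at $(H,u)=(H_t,u_t)$. The predictor is therefore a subgradient of a convex function of $u_t$, although the constraint is not convex. This property depends on the frequency-weighted score of [22]. It fails for truncation by magnitude alone.

### 4.1 A budget with spare slots

For $B>k$, define a convex function and a probability law on $\mathbb R^d$ by

$$U(v)=\tfrac12\max\big\{\|v_F\|^2:\ F\supseteq S,\ |F|=B\big\},\qquad \pi(dv)\propto e^{-2U(v)/\sigma^2}dv .$$

For almost every $v$ the maximizing set $F$ is unique, and $\nabla U(v)=v_F$.

**Theorem 1.** *Let $k<B\le d$ and $V\sim\pi$. Then*

$$\Big(\eta^{-1/2}H_{t-1}^{1/2}(z_t-w^*),\ \eta^{-1/2}H_{t-1}^{1/2}(w_t-w^*)\Big)\Rightarrow\big(V,\nabla U(V)\big).$$

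*Moreover:*

*(a) $F_t$ converges in law to a uniformly random $B$-element superset of $S$;*

*(b) $\frac{2}{\eta\sigma^2}\|w_t-w^*\|_{H_{t-1}}^2\Rightarrow\chi^2_d$;*

*(c) $\sqrt t\;\mathbb E\,\Delta_t\Delta_t^\top\to\frac{\eta\sigma^2}{2}D^{-1}$, and*

$$\lim_{T\to\infty}\frac{\mathbb E\,\mathcal R^T}{\sqrt T}=\frac\eta2\sum_{i=1}^dh_i .$$

The proof is in Appendix 2. Parts (b) and (c) do not involve $B$, and the case $B=d$ is untruncated AdaGrad. With probability tending to one the error has at most $B$ nonzero entries, yet its squared norm has $d$ degrees of freedom. Part (a) gives, asymptotically and for every nonsingular design, the exchangeability of false selections that stability selection takes as an assumption [17].

The mechanism is as follows. A discarded coordinate keeps accumulating noise until it wins a spare slot. A smaller budget makes it win less often, but with a larger weight, and the two effects cancel exactly. Correlations disappear from the limit because the same matrix $\Sigma$ multiplies both the restoring force and the noise covariance.

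For $k<B<d$, the truncation error $\|w_t-z_t\|_{H_{t-1}}$ has a nonzero limit law. The term (1) is thus of order at least $T^{3/4}$, whereas the true order of the regret is $\sqrt T$.

The theorem extends to the structured selection problem suggested in [22]. Replace the budget in (3), in $U$ and in the regret by any family of allowed supports that is closed under subsets and contains $S\cup\{i\}$ for every $i$. Group selection with one spare group is an example. Everything except (a) then holds, with the same proof.

### 4.2 An exact budget

For $B=k$, an irrelevant feature can enter only by evicting a relevant one. The corresponding thresholds define a box:

$$\tau=\min_{j\in S}\sqrt{h_j}\,|w_j^*|,\qquad c_i=\frac{\tau}{\sqrt{h_i}},\qquad \mathcal C=\{z:\ z_S=w_S^*,\ |z_i|\le c_i\text{ for }i\in N\}.$$

Let $Z$ have density on $\mathcal C$ proportional to $\exp\big(-\|Dz\|_{\Sigma^{-1}}^2/(2\eta^2\sigma^2)\big)$. For $i\in N$, let $\rho_i$ be the continuous density of $Z_i$ on $[-c_i,c_i]$.

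**Theorem 2.** *Let $B=k<d$. Then $z_t\Rightarrow Z$ and $\mathbb E\,\mathcal R^T=\Theta(\sqrt T)$. The expected number of rounds $t\le T$ with $F_t\ne S$ is $O(\sqrt T)$. If the minimum defining $\tau$ is attained at a single index $j$, then*

$$\lim_{T\to\infty}\frac{\mathbb E\,\mathcal R^T}{\sqrt T}=\frac\eta2\sum_{i\in S}h_i+\frac{\eta\sigma^2}{2}\sum_{i\in N}\sum_{\pm}\frac{\rho_i(\pm c_i)}{h_ic_i}\,\big\|\pm c_ie_i-w_j^*e_j\big\|_\Sigma^2 .\tag{4}$$

The proof is in Appendix 3. The first term of (4) comes from the rounds with the correct support. The second comes from the rare rounds in which $z_t$ reaches a face of the box and feature $i$ replaces feature $j$.

Thus B-ARDA needs no slack in its budget, however strong the correlations. The bound of [22] cannot show this. The truncation error is now of order $t^{1/4}$, so (1) is at least linear in $T$.

### 4.3 An insufficient budget

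For $B<k$, put $\alpha=\min_{\|w\|_0\le B}\|w-w^*\|_\Sigma^2$ and $\beta=\|w^*\|_\Sigma^2$. We have $\alpha>0$ because $B<k$, and $\alpha<\beta$ because $\Sigma w^*\neq0$.

**Theorem 3.** *If $1\le B<k$, then*

$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal R^T}{T}\ge\frac{\alpha^2}{2(\beta-\alpha)}>0 .$$

The proof, in Appendix 4, shows that if the average risk stays bounded, then the predictors are unbiased for $w^*$ on average. An unbiased sparse predictor can always be improved by shrinking it.

Together, the theorems show that *B-ARDA has sublinear expected regret if and only if the risk minimizer fits in the budget.*

## 5 Examples

The examples below are evaluated analytically. No simulations are involved.

### 5.1 Comparison between budgets

Let $\Sigma=I$, and suppose that the smallest nonzero weight $w_{\min}=\min_{j\in S}|w_j^*|$ is attained once. In units of $\eta\sigma\sqrt T/2$, the limiting regret is $d$ for every $B>k$. For $B=k$, formula (4) gives

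$$k+2(d-k)\,q(w_{\min}/\eta),\qquad q(a)=\frac{a\,e^{-a^2/2}}{\int_0^ae^{-s^2/2}ds}.$$

**Table 2.** Limiting regret for $d=1000$ and $k=10$, in units of $\eta\sigma\sqrt T/2$

| $w_{\min}/\eta$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $B=10$ | 1414 | 458 | 62.8 | 12.1 | 10.03 |
| $11\le B\le1000$ | 1000 | 1000 | 1000 | 1000 | 1000 |

For strong signals, one spare slot multiplies the regret by nearly $d/k$. For weak signals, the exact budget can be almost twice as costly as no truncation.

### 5.2 Comparison with B-AMD

The mirror descent algorithm B-AMD of [22] sets $z_{t+1}=w_t-\eta H_t^{-1}g_t$ and keeps the largest scores $H_{t,ii}|z_{t+1,i}|$. It has no analogue of Theorem 2.

Let $\eta\le\delta$ and $a=1/(4\delta+2)$. Take $x_t=(1,as_t)$ with $s_t$ uniform on $\{1,2\}$, and take $w^*=(0,1/a)$, $|\varepsilon_t|\le\frac12$ and $B=1$. Then $y_t\ge\frac12\ge2a\eta$, and $z_{2,1}=\eta y_1/(\delta+y_1)\ge2a\eta$. Each later $z_{t+1,1}$ is a convex combination of $w_{t,1}$ and $y_t$.

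By induction, $z_{t+1,1}\ge2a\eta$, so the score of feature 1 exceeds $2a\eta|g_{t,1}|\ge\eta|g_{t,2}|$, which is the score of feature 2. Hence B-AMD never selects the relevant feature, and its expected regret is at least $T/8$. On the same stream, B-ARDA has expected regret $\Theta(\sqrt T)$.

## 6 Conclusion

We have determined how the regret of B-ARDA depends on its budget in stochastic linear regression. Below the true sparsity it is linear. At the true sparsity it is of order $\sqrt T$, for every nonsingular design. Above it, the budget has no effect on the leading constant, and the extra features are chosen uniformly at random.

The results are asymptotic in $T$ with $d$ fixed, and the time needed to approach the limits can grow with the condition number of $\Sigma$. They concern the unregularized squared loss, whereas the experiments of [22] use a regularized squared hinge loss. Singular designs and other losses remain open.

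## Appendix 1: Preliminary estimates

Constants $c,C>0$ do not depend on $t$. We write $\mathbb E_t$ for expectation given the first $t$ examples, and $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ for the norm and inner product of $\Sigma^{-1}$. Since $g_t=x_tx_t^\top\Delta_t-\varepsilon_tx_t$,

$$\mathbb E_{t-1}g_t=\Sigma\Delta_t,\qquad\mathbb E_{t-1}g_tg_t^\top=\sigma^2\Sigma+O(\|\Delta_t\|^2).\tag{5}$$

We write $X_t=O_L(t^a)$ if $\|X_t\|_{L^p}=O(t^a)$ for every $p<\infty$. Such bounds multiply, by Hölder's inequality. A maximum over at most $t$ terms costs a factor $t^\epsilon$, for any $\epsilon>0$.

A sequence of events is *negligible* if its probabilities are $O(t^{-b})$ for every $b$. Cauchy–Schwarz gives $|z_{t+1,i}|\le\eta\sqrt t$, and $H_t\succeq\delta I$. So every quantity derived from the algorithm below is $O_L(t^a)$ for some $a$. Its restriction to a negligible event is then $O_L(t^{-b})$ for every $b$, and we discard such contributions.

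For a positive diagonal matrix $H$, let $\mathcal K(H)=\{Hw^*\}$ if $B>k$. If $B=k$, let

$$\mathcal K(H)=\Big\{u:\ u_S=(Hw^*)_S,\ \ |u_i|\le\min_{j\in S}|w_j^*|\sqrt{H_{ii}H_{jj}}\ \text{ for }i\in N\Big\}.$$

In both cases, $w^*$ is a maximizer in (3) at every point of $\mathcal K(H)$. The Hausdorff distance between $\mathcal K(H)$ and $\mathcal K(H')$ is at most $C\|H-H'\|$, as long as the diagonal entries of $H$ and $H'$ have bounded ratios.

**Lemma 1.** *Let $B\ge k$, let $w$ be a maximizer in (3), and put $\Delta=w-w^*$. Then, for every $\tilde u\in\mathcal K(H)$,*

$$\langle u-Hw^*,\Delta\rangle\ge\tfrac12\|\Delta\|_H^2,\qquad\langle u-\tilde u,\Delta\rangle\ge\frac1{4d}\min_{u'\in\mathcal K(H)}\|u-u'\|_{H^{-1}}^2 .$$

The first inequality is a weighted form of the relative concavity bound for hard thresholding in [14].

*Proof.* By rescaling coordinates, assume $H=I$. Let

$$\Gamma=\Phi_I(u)-\langle u,w^*\rangle+\tfrac12\|w^*\|^2=\langle u,\Delta\rangle-\tfrac12\|w\|^2+\tfrac12\|w^*\|^2 .$$

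We have $\Gamma\ge0$ and $\langle u-w^*,\Delta\rangle=\Gamma+\frac12\|\Delta\|^2$, which proves the first inequality.

Optimality of $w^*$ at $\tilde u$ gives $\langle u-\tilde u,\Delta\rangle\ge\Gamma$. With $a=\|u_S-w_S^*\|$,

$$2\Gamma=a^2+\max_{|F|=B}\|u_F\|^2-\|u_S\|^2\ge a^2 .$$

If $B>k$, then $2\Gamma\ge a^2+u_i^2$ for each $i\in N$. If $B=k$, let $j\in S$ minimize $|w_j^*|$. Since $|u_j|\le|w_j^*|+a$, exchanging $j$ for $i$ gives

$$2\Gamma\ge a^2+(u_i^2-u_j^2)_+\ge a^2+(|u_i|-|w_j^*|-a)_+^2\ge\tfrac12(|u_i|-|w_j^*|)_+^2 .$$

In either case, the squared distance to $\mathcal K(I)$ is a sum of $1+|N|\le d$ terms, each at most $4\Gamma$. ∎

From now on, let $r_t=u_t-H_tw^*$, and let $\ell_t$ be the $\|\cdot\|_*$-distance from $u_t$ to $\mathcal K(H_t)$.

**Lemma 2.** *Let $B\ge k$. Then:*

*(i) $\sum_{s\le t}\mathbb E\|\Delta_s\|^2=O(\sqrt t)$;*

*(ii) $H_t=\sqrt tD+O_L(t^{1/3})$ and $H_t-H_{t-1}=O_L(t^{-1/2})$, while $z_t$, $\Delta_t$ and $g_t$ are $O_L(1)$;*

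*(iii) $\ell_t=O_L(t^{1/4})$.*

*Proof. Step 1: growth of $H_t$.* The noise is not constant, so for some $c>0$ we have $\mathbb P(|\varepsilon_t-a|\ge c)\ge c$ for all real $a$. We may also assume $\mathbb P(|x_{t,i}|\ge c)\ge c$. By independence, $|g_{t,i}|\ge c^2$ has conditional probability at least $c^2$ given the past. By Azuma's inequality, the event $\{\min_iH_{t-1,ii}<c'\sqrt t\}$ is negligible for some $c'>0$.

*Step 2: an energy bound.* Put $a_s=(H_s-H_{s-1})w^*$, so that $r_s=r_{s-1}-\eta g_s-a_s$. Define

$$\bar r_t=\max_{0\le s\le t}\|r_s\|_*,\qquad J_t=\sum_{s\le t}\|\Delta_s\|_{H_{s-1}}^2,$$

$$\Omega_t=\sum_{s\le t}(1+\|x_s\|^4)\|\Delta_s\|^2,\qquad G_t=\Omega_t+\sum_{s\le t}\varepsilon_s^2\|x_s\|^2 .$$

We have $\sum_{s\le t}\|g_s\|^2\le2G_t$ and $\|a_s\|\le C\|g_s\|$. As $H_s$ is nondecreasing, also $\sum_{s\le t}\|a_s\|\le C\sqrt{G_t}$. Expanding $\|r_s\|_*^2$, applying the first inequality of Lemma 1 and summing gives

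$$\bar r_t^2+J_t\le C\Big(1+G_t+\bar r_t\sqrt{G_t}+\max_{n\le t}\Big|\sum_{s\le n}\langle r_{s-1},g_s-\Sigma\Delta_s\rangle_*\Big|\Big).$$

The last sum is a martingale with quadratic variation at most $C\bar r_t^2G_t$. The Burkholder–Davis–Gundy and Young inequalities therefore yield

$$\|\bar r_t^2\|_{L^p}+\|J_t\|_{L^p}\le C_p\big(t+\|\Omega_t\|_{L^p}\big).\tag{6}$$

By Step 1 and the moment assumption, the $s$th term of $\Omega_t$ is at most $s^{-1/3}(J_s-J_{s-1})$ outside a negligible event. Thus $\|\Omega_t\|_{L^p}\le C(p,s_0)+s_0^{-1/3}\|J_t\|_{L^p}$ for every fixed $s_0$. Taking $s_0$ large in (6) shows that $\bar r_t^2$ and $J_t$ are $O_L(t)$.

Summation by parts with weights $s^{-1/3}$ now gives $\Omega_t=O_L(t^{2/3})$. With weights $s^{-1/2}$ and Step 1, it gives (i).

The norm $\|g_{1:t,i}\|$ differs by at most $\sqrt{\Omega_t}$ from $(\sum_{s\le t}\varepsilon_s^2x_{s,i}^2)^{1/2}=h_i\sqrt t+O_L(1)$. This proves the first claim of (ii). Next, $z_{t+1}=w^*+H_t^{-1}r_t=O_L(1)$, and the same follows for $\Delta_t$ and $g_t$. Finally, $H_{t,ii}-H_{t-1,ii}\le g_{t,i}^2/\|g_{1:t,i}\|=O_L(t^{-1/2})$, where $0/0=0$.

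*Step 3: contraction.* Let $\tilde u$ be the point of $\mathcal K(H_{t-1})$ nearest to $u_{t-1}$. By (ii),

$$\ell_t\le\|u_{t-1}-\tilde u-\eta g_t\|_*+O_L(t^{-1/2}).$$

Since $\ell_{t-1}\le\|r_{t-1}\|_*=O_L(\sqrt t)$, squaring gives

$$\ell_t^2\le\ell_{t-1}^2-2\eta\langle u_{t-1}-\tilde u,g_t\rangle_*+O_L(1).$$

By (5) and Lemma 1, the inner product has conditional mean at least $c\,\ell_{t-1}^2/\sqrt t$ outside a negligible event.

Raise the last display to an integer power $p\ge2$. Apart from $\ell_{t-1}^{2p}$ and $-2\eta p\,\ell_{t-1}^{2p-2}\langle u_{t-1}-\tilde u,g_t\rangle_*$, every term is bounded by $(1+\ell_{t-1})^{2p-2}O_L(1)$. For $m_t=\mathbb E\ell_t^{2p}$, the Hölder and Young inequalities give

$$m_t\le\Big(1-\frac c{\sqrt t}\Big)m_{t-1}+C(1+m_{t-1})^{1-1/p}\le\Big(1-\frac c{2\sqrt t}\Big)m_{t-1}+C't^{(p-1)/2}.$$

By induction, $m_t=O(t^{p/2})$. ∎

## Appendix 2: Proof of Theorem 1

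Let $A=D^{-1/2}\Sigma D^{-1/2}$. Note that $\|v\|^2/(2d)\le U(v)\le\|v\|^2/2$, and that $\|b\|\le\|v\|$ for all $b\in\partial U(v)$.

*Step 1: a deterministic estimate.* Say that a bounded path $v$ on $[0,L]$ is *driven by* $\omega$ if

$$v(s)=\omega(s)-A\int_0^sb(s')\,ds',\qquad b(s)\in\partial U(v(s)).$$

Gronwall's inequality gives $\|v\|_\infty\le C_L\|\omega\|_\infty$, where $\|\cdot\|_\infty$ is the supremum norm on $[0,L]$. Let $v'$ be driven by $\omega'$, and put $q=(v-\omega)-(v'-\omega')$. By monotonicity of $\partial U$,

$$\tfrac12\tfrac{d}{ds}\|q\|_{A^{-1}}^2=-\langle q,b-b'\rangle\le\langle\omega-\omega',b-b'\rangle .$$

Consequently,

$$\|v-v'\|_\infty\le\|\omega-\omega'\|_\infty+C_L\sqrt{\|\omega-\omega'\|_\infty\big(\|\omega\|_\infty+\|\omega'\|_\infty\big)}.\tag{7}$$

*Step 2: the limiting diffusion.* Fix a measurable selection $\nabla U$ of $\partial U$. For a standard Brownian motion $W$, consider

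$$dV=-A\nabla U(V)\,ds+\sigma A^{1/2}dW.\tag{8}$$

An equation with constant invertible diffusion matrix and measurable drift of linear growth has a weak solution, whose law on $[0,L]$ is equivalent to that of the driftless process [9, §5.3]. Estimate (7) gives pathwise uniqueness, so the solution is strong by the Yamada–Watanabe theorem [9, §5.3]. Its transition kernels $P_L(v,\cdot)$ are equivalent to Lebesgue measure.

To see that $\pi$ is invariant, mollify $U$ at scale $\epsilon$ to obtain $U_\epsilon$. The corresponding smooth equation has generator

$$\psi\mapsto\frac{\sigma^2}{2}\,e^{2U_\epsilon/\sigma^2}\operatorname{div}\big(e^{-2U_\epsilon/\sigma^2}A\nabla\psi\big),$$

and so preserves $\pi_\epsilon\propto e^{-2U_\epsilon/\sigma^2}$, whatever $A$ is. The vector $\nabla U_\epsilon(v')$ is an average of subgradients at points within $\epsilon$ of $v'$. Hence, for $b\in\partial U(v)$,

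$$\langle v-v',\,b-\nabla U_\epsilon(v')\rangle\ge-\epsilon\big(\|v\|+\|v'\|+\epsilon\big).$$

The computation of Step 1 then shows that the smooth solutions converge pathwise to that of (8). As $\pi_\epsilon\to\pi$ in total variation, $\pi$ is invariant.

Doob's theorem [11] states that a Markov chain with an invariant probability law and mutually equivalent transition kernels converges to that law in total variation from every starting point. Furthermore, two solutions of (8) with the same $W$ have nonincreasing $A^{-1}$-distance. For bounded Lipschitz $\psi$, the functions $P_L\psi$ are thus equicontinuous. Therefore

$$P_L\psi\to\textstyle\int\psi\,d\pi\quad\text{uniformly on compact sets, as the integer }L\to\infty.\tag{9}$$

*Step 3: the algorithm on a short window.* Put

$$v_n=(\eta H_n)^{-1/2}r_n,\qquad b_n=\eta^{-1/2}H_n^{1/2}\Delta_{n+1}.$$

These are the two variables in the theorem, at time $n+1$. Lemma 2 gives $v_n=O_L(1)$, and Lemma 1 gives $\|b_n\|\le2\|v_n\|$. In particular, $\Delta_n=O_L(n^{-1/4})$.

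It follows that $S\subseteq F_{n+1}$ outside a negligible event. When this inclusion holds, $F_{n+1}$ attains the maximum defining $U(v_n)$, because the score of each $i\in N$ is $\eta v_{n,i}^2$. Then

$$b_n=(v_n)_{F_{n+1}}\in\partial U(v_n).\tag{10}$$

Fix an integer $L$, and set $\gamma=\eta/\sqrt t$ and $t_0=t-\lfloor L/\gamma\rfloor$. For $t_0\le n\le t$,

$$r_n=r_{t_0}-\eta\sum_{s=t_0+1}^n(\Sigma\Delta_s-\varepsilon_sx_s)-\eta\sum_{s=t_0+1}^n(x_sx_s^\top-\Sigma)\Delta_s-(H_n-H_{t_0})w^*.$$

The second sum is a martingale with $O(\sqrt t)$ increments of size $O_L(t^{-1/4})$. Its maximum over the window is therefore bounded in probability. By Lemma 2(ii), so is that of the last term.

Multiply by $(\eta\sqrt tD)^{-1/2}$, and use $H_n=\sqrt tD\,(I+O_L(t^{-1/6}))$. Uniformly over the window, we obtain

$$v_n=v_{t_0}-\gamma A\sum_{s=t_0}^{n-1}b_s+\sqrt\gamma\sum_{s=t_0+1}^n\varepsilon_sD^{-1/2}x_s+o_{\mathbb P}(1).$$

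The summands $\varepsilon_sD^{-1/2}x_s$ are i.i.d., centered, independent of $v_{t_0}$, and have covariance $\sigma^2A$. By Donsker's theorem, the rescaled sum can be coupled with $\sigma A^{1/2}W$ up to a uniform error $o_{\mathbb P}(1)$, with $W$ independent of $v_{t_0}$.

By (10), with probability tending to one, the path $s\mapsto v_{t_0+\lfloor s/\gamma\rfloor}$ is then driven by $v_{t_0}+\sigma A^{1/2}W+o_{\mathbb P}(1)$. Its value at $s=L$ is $v_t$. Estimate (7) yields

$$\mathbb E\psi(v_t)-\mathbb E\,P_L\psi(v_{t_0})\to0\qquad(t\to\infty).$$

The family $(v_n)$ is tight, so letting $L\to\infty$ and using (9) proves $v_t\Rightarrow\pi$.

*Step 4: consequences.* The maximizing set in $U$ is unique and locally constant outside a Lebesgue null set. By (10), $(v_t,b_t,F_{t+1})$ converges jointly to $V$, $\nabla U(V)$ and the maximizing set at $V$.

The law $\pi$ is invariant under permutations of $N$, which proves (a).

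Since $U$ is homogeneous of degree two, the volume of $\{U\le a\}$ is proportional to $a^{d/2}$. Hence $4U(V)/\sigma^2\sim\chi_d^2$. The identity $\|\nabla U\|^2=2U$ proves (b).

For (c), invariance under coordinate sign changes gives $\mathbb E[\partial_iU\,\partial_jU]=0$ for $i\ne j$. Since $\partial_iU(v)\in\{0,v_i\}$, integration by parts gives

$$\mathbb E\big(\partial_iU(V)\big)^2=\mathbb E\,V_i\,\partial_iU(V)=\sigma^2/2 .$$

Finally, $t^{1/4}\Delta_t\Rightarrow\sqrt\eta\,D^{-1/2}\nabla U(V)$, and second moments converge because $t^{1/4}\Delta_t=O_L(1)$. Thus

$$\sqrt t\,\mathbb E\|\Delta_t\|_\Sigma^2\to\frac{\eta\sigma^2}2\operatorname{tr}(\Sigma D^{-1})=\frac\eta2\sum_{i=1}^dh_i,$$

and (2) completes the proof. ∎

## Appendix 3: Proof of Theorem 2

If $F_t\ne S$, then $\|\Delta_t\|\ge\min_{j\in S}|w_j^*|$. Lemma 2(i) and (2) thus give

$$\sum_{t\le T}\mathbb P(F_t\ne S)=O(\sqrt T),\qquad\mathbb E\,\mathcal R^T=O(\sqrt T).\tag{11}$$

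*Step 1: eliminating the relevant coordinates.* Define

$$Pu=u_N-\Sigma_{NS}\Sigma_{SS}^{-1}u_S,\qquad\Lambda=P\Sigma P^\top,\qquad Y_t=Pu_t/\sqrt t .$$

Then $\Lambda\succ0$ and $P\Sigma\Delta_t=\Lambda w_{t,N}$. The set $Q=PD\mathcal C$ is a box in $\mathbb R^N$ with half-widths $h_ic_i$. Denote its center by $y^0$, and the image of $\{z\in\mathcal C:z_i=\pm c_i\}$ by $Q_{i,\pm}$.

Let $\mu$ be the Gaussian law $\mathcal N(0,\eta^2\sigma^2\Lambda)$ conditioned on $Q$. It is the law of $PDZ$, because

$$\|u\|_*^2=\|u_S\|_{\Sigma_{SS}^{-1}}^2+\|Pu\|_{\Lambda^{-1}}^2 .$$

Since $\mathcal K(\sqrt tD)=\sqrt tD\mathcal C$, Lemma 2 shows that $\operatorname{dist}(z_t,\mathcal C)$ and $Y_{t-1}-PDz_t$ are $O_L(t^{-1/6})$. A selected feature $i\in N$ must also score at least as much as some feature of $S$. Hence, outside a negligible event,

$$\begin{gathered}\operatorname{dist}(Y_{t-1},Q)\le t^{-1/7},\\ \big||w_{t,i}|-c_i\big|\le t^{-1/7}\ \text{ and }\ \operatorname{dist}(Y_{t-1},Q_{i,\operatorname{sign}w_{t,i}})\le t^{-1/7}\quad\text{for }i\in N\cap F_t.\end{gathered}\tag{12}$$

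Together with (11), this gives

$$\sum_{t\le T}\mathbb E\|w_{t,N}\|=O(\sqrt T).\tag{13}$$

*Step 2: the limit law.* For $s\in[0,1]$, write

$$X_T(s):=\frac{Pu_{\lfloor sT\rfloor}}{\sqrt T}=M_T(s)-\Lambda K_T(s),$$

where

$$M_T(s)=\frac\eta{\sqrt T}\sum_{t\le sT}P\big[\varepsilon_tx_t-(x_tx_t^\top-\Sigma)\Delta_t\big],\qquad K_T(s)=\frac\eta{\sqrt T}\sum_{t\le sT}w_{t,N}.$$

By Lemma 2(i), the part of $M_T$ involving $\Delta_t$ is a martingale with variance $O(T^{-1/2})$. So $M_T$ converges in law to a Brownian motion with covariance $\eta^2\sigma^2\Lambda$. By (13), the total variation $|K_T|$ is bounded in probability.

We use the following standard fact [2, 20]. On a convex body, the normally reflected equation $dY=-\frac12Y\,ds+\eta\sigma\,dW$ has a unique solution, and the restriction of $\mathcal N(0,\eta^2\sigma^2I)$ to the body is stationary. Apply this on $\Lambda^{-1/2}Q$ and map back. We obtain a stationary process $(Y(s))_{s\in\mathbb R}$ with marginal $\mu$ and

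$$dY=-\tfrac12Y\,ds+\eta\sigma\Lambda^{1/2}dW-\Lambda\mathbf n\,d\lambda .$$

Here $\mathbf n$ is an outward unit normal to $Q$ at $Y$, and $\lambda$ increases only on the boundary. Itô's formula for $\|Y-y^0\|_{\Lambda^{-1}}^2$ shows that $\lambda$ has a finite mean increase per unit time.

Set $X(s)=\sqrt s\,Y(\log s)$ and $X(0)=0$. The drift cancels, so $X=M-\Lambda K$, where $M$ is a Brownian motion with covariance $\eta^2\sigma^2\Lambda$. The process $K$ is continuous with finite variation on $[0,1]$, and $dK(s)$ is an outward normal to $\sqrt sQ$ at $X(s)$. Also $X(1)\sim\mu$.

Couple the two systems so that $\|M_T-M\|_\infty\to0$ in probability. We compare them pathwise, following Tanaka [20]. With $q=K_T-K$,

$$\|q(1)\|_\Lambda^2=2\int_0^1\big\langle(M_T-M)(s-)+(X-X_T)(s-),\,dK_T-dK\big\rangle+\frac{\eta^2}T\sum_{t\le T}\|w_{t,N}\|_\Lambda^2 .$$

The last sum tends to zero by Lemma 2(i), and the contribution of $M_T-M$ is $o_{\mathbb P}(1)$.

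By (12), $X_T(s-)$ is uniformly within $o_{\mathbb P}(1)$ of $\sqrt sQ$. It is equally close to $\sqrt sQ_{i,\pm}$ whenever the $i$th coordinate of $K_T$ jumps with sign $\pm$. For $s\le T^{-1/2}$, these statements hold simply because both $X_T$ and $\sqrt sQ$ are $o_{\mathbb P}(1)$. Since $X(s)\in\sqrt sQ$ and $dK$ is an outward normal,

$$\int\langle X-X_T(\cdot-),dK_T\rangle\le o_{\mathbb P}(1)\,|K_T|,\qquad\int\langle X_T(\cdot-)-X,dK\rangle\le o_{\mathbb P}(1)\,|K| .$$

Thus $q(1)\to0$ in probability, and $Y_T=X_T(1)\Rightarrow\mu$. Since $z_{t,S}\to w_S^*$ in probability, this proves $z_t\Rightarrow Z$.

*Step 3: counting the exchanges.* For $i\in N$, define measures on $\mathbb R^N$ by

$$\nu_{i,\pm}^T(E)=\frac\eta T\sum_{t=2}^T\sqrt t\;\mathbb E\big[(\pm w_{t,i})_+\,\mathbf 1\{Y_{t-1}\in E\}\big].$$

By (12) and (13), they have bounded mass and are tight. Any joint subsequential limit $(\nu_{i,\pm})$ has $\nu_{i,\pm}$ supported on $Q_{i,\pm}$.

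Let $\psi$ be smooth with compact support, and put

$$\mathcal L\psi(y)=-\tfrac12\langle y,\nabla\psi\rangle+\tfrac{\eta^2\sigma^2}2\operatorname{tr}(\Lambda\nabla^2\psi).$$

We have $Y_t-Y_{t-1}=-Y_{t-1}/(2t)-\eta Pg_t/\sqrt t+O_L(t^{-2})$. Taylor's formula and (5) give

$$\begin{aligned}\mathbb E\big[t\psi(Y_t)-(t-1)\psi(Y_{t-1})\big]={}&\mathbb E(\psi+\mathcal L\psi)(Y_{t-1})-\eta\sqrt t\,\mathbb E\langle\Lambda\nabla\psi(Y_{t-1}),w_{t,N}\rangle\\&+O\big(t^{-1/2}+\mathbb E\|\Delta_t\|^2\big).\end{aligned}$$

Average over $2\le t\le T$, and use Step 2 and Lemma 2(i). This yields

$$\sum_{i,\pm}\int\pm(\Lambda\nabla\psi)_i\,d\nu_{i,\pm}=\int\mathcal L\psi\,d\mu .\tag{14}$$

This is the basic adjoint relation familiar from reflected diffusions [10].

Let $\phi$ be the density of $\mu$ on $Q$. Then $\phi\mathcal L\psi=\frac{\eta^2\sigma^2}2\operatorname{div}(\phi\Lambda\nabla\psi)$. By the divergence theorem, (14) also holds for the measures $\nu_{i,\pm}^0$ with density $\frac{\eta^2\sigma^2}2\phi$ with respect to surface measure on $Q_{i,\pm}$.

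We claim that $\nu=\nu^0$. First take $\psi(y)=(y_i-y_i^0\mp h_ic_i)\chi(y)$, where $\chi$ vanishes near every face other than $Q_{i,\pm}$. On that face, $(\Lambda\nabla\psi)_i=\Lambda_{ii}\chi$. So the two measures agree on its relative interior, and $\nu_{i,\pm}\ge\nu_{i,\pm}^0$. Next take $\psi=\frac12\|y-y^0\|_{\Lambda^{-1}}^2$ near $Q$. The integrands on the left of (14) are then the positive constants $h_ic_i$, so there is no excess mass.

The mass of $\nu_{i,\pm}^0$ is $\eta^2\sigma^2\rho_i(\pm c_i)/(2h_i)$. By (12), we conclude that

$$\frac1T\sum_{t\le T}\sqrt t\;\mathbb P(\pm w_{t,i}>0)\to\frac{\eta\sigma^2\rho_i(\pm c_i)}{2h_ic_i}.\tag{15}$$

*Step 4: rounds with the correct support.* Lemma 2(iii) gives $r_{t,S}=O_L(t^{1/4})$. Put $\theta_t=\mathbb E\|r_{t,S}\|_{D^{-1}}^2=O(\sqrt t)$. By (5) and Lemma 2(ii),

$$\theta_t-\theta_{t-1}=-2\eta\,\mathbb E\langle D^{-1}r_{t-1,S},\Sigma\Delta_t\rangle+\eta^2\sum_{i\in S}h_i+O\big(t^{-1/4}+\mathbb E\|\Delta_t\|^2\big).$$

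On $\{F_t=S\}$ we have $r_{t-1,S}=H_{t-1}\Delta_t$, so the inner product equals $\sqrt t\,\|\Delta_t\|_\Sigma^2+O_L(t^{-1/6})$. On $\{F_t\ne S\}$, its absolute value is at most $t^{1/3}$ outside a negligible event. By (11), these rounds contribute $O(T^{5/6})$ in total. Averaging gives

$$\frac1T\sum_{t\le T}\sqrt t\;\mathbb E\big[\|\Delta_t\|_\Sigma^2\,\mathbf 1\{F_t=S\}\big]\to\frac\eta2\sum_{i\in S}h_i .\tag{16}$$

*Step 5: the regret.* If a real sequence satisfies $\frac1T\sum_{t\le T}\sqrt t\,p_t\to p$, then summation by parts gives $\sum_{t\le T}p_t=(2p+o(1))\sqrt T$. So (2) and (16) imply $\mathbb E\,\mathcal R^T=\Omega(\sqrt T)$.

Now suppose that $j$ is unique. Outside a negligible event, the features of $S\setminus\{j\}$ have the $k-1$ largest scores. A round with $F_t\ne S$ then selects exactly one $i\in N$, and (12) and Lemma 2 give

$$\Delta_t=\operatorname{sign}(w_{t,i})\,c_ie_i-w_j^*e_j+O(t^{-1/7}).$$

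Combining (2), (15) and (16) proves (4). ∎

## Appendix 4: Proof of Theorem 3

Let $m_T=\frac1T\sum_{t\le T}\mathbb E\|\Delta_t\|_\Sigma^2$. Comparison with a vector attaining $\alpha$ gives $\mathbb E\,\mathcal R^T\ge T(m_T-\alpha)/2$. It therefore suffices to consider a subsequence along which $m_T\to m<\infty$. Along it, (5) gives $\sum_{t\le T}\mathbb E\|g_t\|^2=O(T)$, and hence $\mathbb E\|H_T\|=O(\sqrt T)$.

The predictor retains the largest score, so $\langle u_{t-1},w_t\rangle\ge\frac1d\|u_{t-1}\|_{H_{t-1}^{-1}}^2$. Young's inequality then gives $\langle u_{t-1},\Delta_t\rangle\ge-\frac d4\|w^*\|_{H_{t-1}}^2$. Consequently,

$$\mathbb E\|u_T\|_*^2=\sum_{t\le T}\mathbb E\big[-2\eta\langle u_{t-1},\Delta_t\rangle+\eta^2\|g_t\|_*^2\big]=O(T^{3/2}).$$

Since $\mathbb Eu_T=-\eta\Sigma\sum_{t\le T}\mathbb E\Delta_t$, we obtain $\frac1T\sum_{t\le T}\mathbb E\Delta_t\to0$.

For every real $a$, the vector $aw_t$ is $B$-sparse. Therefore

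$$\alpha\le\frac1T\sum_{t\le T}\mathbb E\|aw_t-w^*\|_\Sigma^2\ \longrightarrow\ a^2m+(1-a)^2\beta .$$

Taking $a=\beta/(m+\beta)$ gives $\alpha\le m\beta/(m+\beta)$. This rearranges to $m-\alpha\ge\alpha^2/(\beta-\alpha)$. ∎
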